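# COUNTING SEPARABLE DICHOTOMIES BY EXCHANGING INEQUALITIES FOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

Key Words: Linear Threshold Units, Function-Counting Theorem, Hyperplane Arrangements, Separating Capacity

### ABSTRACT

The function-counting theorem states that $N$ vectors in general position in $d$-space have exactly $2\sum_{i=0}^{d-1}\binom{N-1}{i}$ homogeneously linearly separable dichotomies. This report gives a short, self-contained proof. For each vector but the last, the choice between two strict inequalities is exchanged for the choice between an equation and no condition. The number of solvable systems does not change, and at the end it can be read off. The proof needs no projection, no induction on the dimension, and no binomial identity. It is a simplified form of an element-by-element scheme due to Blass and Sagan.

## I INTRODUCTION AND SUMMARY

Let $x_1,\dots,x_N$ be pattern vectors in $R^d$, where $N,d\ge 1$. A linear threshold unit with weight vector $w$ classifies $x_i$ by the sign of $w\cdot x_i$. A *dichotomy* is an assignment of signs $\epsilon_1,\dots,\epsilon_N\in\{+1,-1\}$ to the patterns. It is *homogeneously linearly separable*, or simply *separable*, if some $w$ satisfies

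$$\epsilon_i\,(w\cdot x_i)>0,\qquad i=1,\dots,N. \tag{1}$$

The vectors are in *general position* if any $d$ or fewer of them are linearly independent. The main theorem of Cover's report [1] counts the separable dichotomies under this hypothesis.

Section II reviews the known proofs and gives a simpler one. The idea is that solvability is hard to decide for inequalities but immediate for equations in general position, and that for the purpose of counting one may be traded for the other.

Section III deduces Cover's extension to nonlinear separating surfaces, including surfaces constrained to pass through given points. Section IV deduces Wendel's formula and the capacity of two random patterns per weight. All of these results are classical, and only the proof of the counting theorem is offered as a contribution. No proof below depends on the cited literature.

## II THE COUNTING THEOREM

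*Theorem 1.* If $x_1,\dots,x_N$ are in general position in $R^d$, the number of separable dichotomies is

$$C_{N,d}=2\sum_{i=0}^{d-1}\binom{N-1}{i}. \tag{2}$$

This is Theorem 3″ of [1]. Theorems 2, 3 and 3′ of [1] are the following restatements of it.

*Theorem 1′.* Under the same hypothesis, $C_{N,d}$ is the number of

- (a) choices of signs for which $\pm x_1,\dots,\pm x_N$ lie in an open half-space bounded by a hyperplane through the origin;
- (b) regions into which the hyperplanes $\{w: w\cdot x_i=0\}$ divide $R^d$;
- (c) open orthants of $R^N$ met by the subspace $\{(w\cdot x_1,\dots,w\cdot x_N): w\in R^d\}$.

Statements (a) and (c) are direct readings of Eq. (1). For (b), the nonempty solution sets of Eq. (1) are open, convex and disjoint, and they cover the complement of the hyperplanes, so they are the regions. Every $d$-dimensional subspace of $R^N$ on which any $d$ coordinates are linearly independent has the form in (c).

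The standard proof goes back to Schläfli [2] and is the one used by Wendel [3] and Cover [1]. It has four steps:

1. By convexity, a separable dichotomy extends to a new pattern in both ways exactly when some separating vector is orthogonal to that pattern.
2. Such dichotomies are identified with the separable dichotomies of a projected configuration in dimension $d-1$.
3. The projected configuration is shown to be in general position, so that induction applies.
4. The recurrence $C_{N+1,d}=C_{N,d}+C_{N,d-1}$ is solved from its boundary values.

Several other proofs are known. One matches regions of an affine arrangement with their lowest vertices; it needs a generic direction and an induction on dimension for the regions unbounded below [4]. Others pass through Zaslavsky's theorem on the characteristic polynomial [5], or through the theory of lopsided and shattering-extremal set systems [6, 7]. Kabluchko and Tarasov [8] recently showed that the count is unchanged when the configuration is deformed across a degeneracy, and then evaluated it on a chosen configuration.

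The closest earlier work is that of Blass and Sagan [9], who turn acyclic orientations of a graph into edge sets without broken circuits by treating one edge at a time. Fu, Peng, Wang and Yang [10] extended that bijection to oriented matroids and real hyperplane arrangements, and Theorem 1 can be deduced from their result. The element-by-element scheme used below is therefore not new. Related comparisons between orientations and subgraphs are due to McDiarmid [11] and to Kozma and Moran [12].

The present proof simplifies the scheme in two ways. First, the last inequality is never exchanged. In general position this removes all need for circuits and for side conditions on the intermediate objects. Second, no bijection is constructed, because each step can be checked by looking at one open interval.

General position enters only through the following fact of linear algebra.

*Lemma.* Let $x_1,\dots,x_N$ be in general position, let $S\subset\{1,\dots,N\}$, and let $j$ be an index outside $S$. The equations $v\cdot x_i=0$, $i\in S$, have a solution with $v\cdot x_j\neq 0$ if and only if $|S|\le d-1$.

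*Proof:* If $|S|\le d-1$, then $x_j$ and the $x_i$, $i\in S$, are linearly independent, so their inner products with $v$ can be prescribed freely. If $|S|\ge d$, the equations force $v=0$. ∎

*Proof of Theorem 1:*

For $0\le j\le N-1$, form a *$j$-system* in the unknown $w\in R^d$ by choosing

- for each $i\le j$, either $w\cdot x_i=0$ or no condition;
- for each $i>j$, either $w\cdot x_i>0$ or $w\cdot x_i<0$.

Let $T_j$ be the number of solvable $j$-systems. Then $T_0$ is the number of separable dichotomies. An $(N-1)$-system consists of equations on a subset of $x_1,\dots,x_{N-1}$ and one of two inequalities on $x_N$. By the lemma, it is solvable exactly when it has at most $d-1$ equations. Hence $T_{N-1}=C_{N,d}$, and it suffices to show that

$$T_{j-1}=T_j,\qquad 1\le j\le N-1. \tag{3}$$

The two kinds of system offer the same choices at every index other than $j$. Fix those choices, and let $I$ be the set of values taken by $w\cdot x_j$ on their solutions. The solutions form a convex set, so $I$ is an interval, possibly empty.

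The interval is open. Indeed, a solution $w$ has $w\cdot x_N\ne0$, so by the lemma at most $d-1$ equations were chosen. By the lemma again, some $v$ satisfies these equations and has $v\cdot x_j\ne0$. The remaining conditions are strict inequalities, so $w+tv$ is a solution for all small $|t|$.

Now count the choices at index $j$ that leave the system solvable:

| Open interval $I$ | $w\cdot x_j>0$, or $w\cdot x_j<0$ | $w\cdot x_j=0$, or no condition |
|---|---|---|
| is empty | 0 | 0 |
| is nonempty and omits $0$ | 1 | 1 |
| contains $0$ | 2 | 2 |

The two counts agree in every case. Summing over the fixed choices gives Eq. (3). ∎

In the language of arrangements, an equation is a restriction and an absent condition is a deletion, and the table does the work of step 1 of the standard proof. The chain of equalities (3) replaces steps 2, 3 and 4. The vectors and the ambient space never change, and the binomial coefficients appear directly as numbers of sets of equations. This is the sense in which the proof is simpler.

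## III NONLINEAR SEPARATING SURFACES

Let $\varphi$ map an arbitrary set of patterns into $R^d$. A dichotomy of $x_1,\dots,x_N$ is *$\varphi$-separable* if some $w$ satisfies $\epsilon_i\,(w\cdot\varphi(x_i))>0$ for every $i$. The corresponding separating surface is $\{x: w\cdot\varphi(x)=0\}$. The next statement is Theorem 4 of [1].

*Theorem 2.* Let $0\le k<d$, and let $y_1,\dots,y_k$ be patterns whose images under $\varphi$ are linearly independent. Let $W$ be the orthogonal complement of these images. Suppose that the orthogonal projections of $\varphi(x_1),\dots,\varphi(x_N)$ onto $W$ are in general position in $W$. Then exactly $C_{N,d-k}$ dichotomies of $x_1,\dots,x_N$ are $\varphi$-separable by a surface containing $y_1,\dots,y_k$.

In particular, taking $k=0$, there are $C_{N,d}$ $\varphi$-separable dichotomies whenever $\varphi(x_1),\dots,\varphi(x_N)$ are in general position.

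*Proof:* The surface contains $y_1,\dots,y_k$ exactly when $w\in W$. For such $w$, the product $w\cdot\varphi(x_i)$ is unchanged when $\varphi(x_i)$ is replaced by its projection. Apply Theorem 1 in $W$, which has dimension $d-k$. ∎

If $k=d$, then $w=0$ and no dichotomy is separable, in agreement with the empty sum $C_{N,0}=0$. The counts in [1] for affine hyperplanes, spheres, cones and polynomial surfaces are instances of Theorem 2, each under the general position hypothesis for its own map $\varphi$.

## IV RANDOM PATTERNS AND COIN TOSSING

Let the signs of a dichotomy be chosen by independent fair coins. For patterns in general position, Theorem 1 gives the probability of separability as

$$P_{N,d}=2^{-N}C_{N,d}=\Pr\{\text{fewer than } d \text{ heads in } N-1 \text{ fair tosses}\}. \tag{4}$$

The proof shows what the coins on the right mean. By Eq. (3), each random inequality but the last may be replaced by an equation that is imposed on heads and ignored on tails, without changing the probability of solvability. The resulting system fails exactly when $d$ or more equations have been imposed.

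*Theorem 3* (Wendel [3]; Theorem 1 of [1]). Let $x_1,\dots,x_N$ be random vectors in $R^d$ that are in general position with probability one. Suppose that their joint distribution is unchanged when any one of them is negated. Then they lie in a common open half-space bounded by a hyperplane through the origin with probability $P_{N,d}$.

*Proof:* For each choice of signs, consider the event that Eq. (1) is solvable. By symmetry, these $2^N$ events have the same probability. By Theorem 1, exactly $C_{N,d}$ of them occur, with probability one. Each therefore has probability $2^{-N}C_{N,d}$, including the one in which every sign is positive. ∎

The hypotheses hold, for example, for independent points distributed uniformly on the unit sphere.

Finally, give independent fair signs to an infinite sequence of patterns in general position, and let $M$ be the length of the longest separable initial segment. Then $\Pr\{M\ge n\}=P_{n,d}$. By Eq. (4), this is also the probability that the $d$th head in a sequence of fair tosses comes at time $n$ or later. So $M$ has the distribution of the waiting time for the $d$th head, as Cover observed, and

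$$E(M)=2d. \tag{5}$$

This is the separating capacity of two patterns per weight. On average, two random inequalities count as one equation.
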